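\documentclass[10pt]{article}
\usepackage[left=1.25in,top=1in,right=1.25in,bottom=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{ass}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\hb}{\widehat\beta}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Dec}{Dec}
\DeclareMathOperator{\Tr}{Tr}

\title{Synthetic Labels as Memory Under Overparametrization:\\ Minimax Risk and Optimal Mixing Ratios for Sparse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model retrained on its own outputs can be kept from collapsing by blending in fresh real labels. For min-$\ell_2$-norm interpolation and several ridge models, Garg, Bhattacharya and Sur showed that the real labels should receive at least half of the weight. For interpolation, the best weight divides the variance by the golden ratio. We ask what their scheme can deliver when the learner is arbitrary, and we answer with sharp constants for $k$-sparse Gaussian regression with $n$ samples and $p$ features. When $p/n\to\gamma$, we find the minimax long-run risk at every mixing weight. The optimal weight on real labels is always below one-third and decays like $(2\gamma)^{-1/2}$. It beats the minimax risk of a real batch by a factor exceeding $(1+\sqrt\gamma)^2$. When $p/n\to\infty$, the rate itself improves from $k\log(p/k)/n$ to $k\log(p/k)/p$, and a polynomial-time learner attains this rate. Unbounded gains require reusing the covariates: if they are redrawn at each iteration, the optimal weight is exactly $1/3$ and the gain is exactly $5$. Each result pairs a construction with a matching lower bound over all learners.
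\end{abstract}

\section{Introduction}

Training sets now contain the outputs of earlier models. Retraining on such outputs for many generations can ruin predictive accuracy, an effect known as \emph{model collapse} \cite{shumailov,alemohammad}. A standard remedy is to supply fresh real data to every generation. Garg, Bhattacharya and Sur \cite{garg} analyze this remedy in overparametrized linear regression. They fix covariates $X\in\R^{n\times p}$ with $p>n$ and fit generation $t$ to the labels
\begin{equation}\label{eq:mix}
z_t=w\,y_t+(1-w)\,\tilde y_t,
\end{equation}
where $y_t$ is a fresh real response and $\tilde y_t$ is sampled from generation $t-1$. For the min-$\ell_2$-norm interpolator, mixing multiplies the long-run variance by
\begin{equation}\label{eq:golden}
c(w)=\frac{w^2+(1-w)^2}{w(2-w)}.
\end{equation}
Both the minimizer and the minimum of $c$ equal $1/\varphi\approx0.618$, where $\varphi$ is the golden ratio. For ridge regression in isotropic, spiked and random-effects models, they prove that the optimal weight is at least $1/2$. These results leave two questions open. Is the preference for real labels forced by the scheme, or only by the estimators? How much can synthetic labels reduce the risk at best? We settle both questions for sparse regression.

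Earlier work on mixing optimizes within a prescribed family of estimators. The golden ratio first appeared in the low-dimensional analysis of weighted estimators by He, Xu and Cheng \cite{he}. Self-distillation, which reuses one batch of real labels, has been optimized over unconstrained weights \cite{dang} and shown to be optimal among spectral shrinkage rules \cite{lecoiu}. Limitations of empirical risk minimization on contaminated data are studied in \cite{amin}, and variable screening under recursive training in \cite{zhang}. To our knowledge, the minimax risk of the scheme \eqref{eq:mix} over sparse signals was not known, even up to constants. The benchmark is the minimax risk of a single real batch, which is asymptotically $2\sigma^2k\log(p/k)/n$ \cite{su,guo}.

Our constructions draw on ideas from several areas. An estimate can double as a signal to the next decision maker, as in Witsenhausen's counterexample \cite{wits} and the related problems of state amplification and information embedding \cite{kim,grover,chen}. An overparametrized model can change its training predictions at little cost in test error \cite{bartlett,muthukumar}, and spare capacity has been used to hide data in a model's predictions \cite{song}. We determine exactly what these effects are worth in recursive training. Our contributions are the following.

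(i) \textbf{The minimax long-run risk.} For every $w\in(0,1)$, we compute the minimax risk with its sharp constant when $p/n\to\gamma<\infty$ (Theorem~\ref{thm:prop}) and when $p/n\to\infty$ (Theorem~\ref{thm:large}). In the second regime, $p$ replaces $n$ in the denominator of the rate. The lower bound in the first regime tracks how much of the support each generation has located, and charges each generation for what the next one locates.

(ii) \textbf{The optimal mixing ratio.} The minimax weight $w^\star$ solves an explicit equation and lies in $(0,1/3)$ (Theorem~\ref{thm:weight}). Thus synthetic labels should receive more than twice the weight of real ones. With time-varying covariates, $w^\star=1/3$ (Theorem~\ref{thm:fresh}), and no other way of combining the two label vectors does better (Theorem~\ref{thm:sep}).

\paragraph{Paper Structure} Section~\ref{sec:setup} defines the problem, and Section~\ref{sec:main} states the results for fixed covariates. Section~\ref{sec:beyond} treats time-varying covariates and learners that see both label vectors. Section~\ref{sec:disc} discusses limitations. All proofs are in the supplementary material.

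\section{Problem Setup}\label{sec:setup}

We keep the data-generating scheme of \cite{garg} and replace its estimator by an arbitrary \emph{learner}. A learner is a sequence $\cA=(\cA_t)_{t\ge0}$ of measurable maps from covariates and labels to $\R^p$. The maps may be randomized, independently at each iteration.

\begin{algorithm}[ht]
\caption{Real/synthetic label mixing with an arbitrary learner}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} covariates $X$; weight $w\in(0,1)$; learner $\cA$.
\STATE \textbf{Initialize:} $\hb_0\gets\cA_0(X,X\beta+\varepsilon_0)$.
\FOR{$t\ge1$}
\STATE Draw $y_t\gets X\beta+\varepsilon_t$ and $\tilde y_t\gets X\hb_{t-1}+\tilde\varepsilon_t$.
\STATE Fit $\hb_t\gets\cA_t\big(X,\,wy_t+(1-w)\tilde y_t\big)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The learner retains no earlier labels or parameters. The past reaches generation $t$ only through the synthetic labels, and these come from the same model whose error we measure. The signal lies in
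\[
\Theta_k=\{\beta\in\R^p:\ \|\beta\|_0\le k,\ \|\beta\|^2\le b_\star\}.
\]
The constants $b_\star,\sigma>0$ and $w$ are fixed, while $p$ and $k$ depend on $n$. The learner may know all of them.

\begin{ass}\label{ass}
(i) The entries of $X$ are $N(0,1)$, the entries of the noise vectors are $N(0,\sigma^2)$, and all are independent.

(ii) As $n\to\infty$, we have $k\to\infty$, $k/p\to0$, $k\log(p/k)/n\to0$ and $p/n\to\gamma\in(1,\infty]$.
\end{ass}

\subsection{Risk}
As in \cite{garg}, the out-of-sample prediction risk is $R(\hb;\beta)=\E[\|\hb-\beta\|^2\mid X]$, and $t\to\infty$ is taken before $n\to\infty$. The minimax long-run risk and the real-batch benchmark are
\[
R^\star(w)=\inf_{\cA}\ \sup_{\beta\in\Theta_k}\ \limsup_{t\to\infty}R(\hb_t;\beta),
\qquad
R_{\rm real}=\frac{2\sigma^2k\log(p/k)}{n}.
\]
No estimator based on one real batch has worst-case risk below $(1-o(1))R_{\rm real}$; see \cite{su,guo} and, for the present formulation, Remark~\ref{rem:real}. We call $R_{\rm real}/R^\star(w)$ the \emph{gain}, and write $a_n\sim b_n$ if $a_n/b_n\to1$.

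The $\limsup$ stops a learner from sacrificing some generations to benefit others. Each learner that we construct uses the same randomized map for all $t\ge1$, and its risk converges as $t\to\infty$.

\section{Main Results}\label{sec:main}

For $0\le\gamma<\infty$ and $0\le w<1$, define
\begin{equation}\label{eq:Psi}
\Psi_\gamma(w)=\min_{\ell>0}\ (1+\ell)\Big(1+\frac\gamma\ell\Big)\Big((1-w)^2+\frac1\ell\Big),
\qquad
c_\gamma(w)=\frac{w^2+(1-w)^2}{\Psi_\gamma(w)}.
\end{equation}
The function $\Psi_\gamma(w)$ is strictly increasing in $\gamma$, and $\Psi_0(w)=(2-w)^2$.

\subsection{Proportional overparametrization}

\begin{thm}[Minimax risk]\label{thm:prop}
Suppose Assumption~\ref{ass} holds with $\gamma<\infty$. For each $w\in(0,1)$, almost surely over the covariates,
\[
R^\star(w)\sim c_\gamma(w)\,\frac{2\sigma^2k\log(p/k)}{n}.
\]
\end{thm}

The lower bound is proved in Appendix~\ref{app:lower} and the upper bound in Appendix~\ref{app:upper}.

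\textbf{Where the formula comes from:} Suppose first that the design is orthogonal. A learner that knows a coefficient of size $\theta$ pays $\theta^2$ for dropping it. It pays the same for reporting it as $2\theta$. In that case, the next mixed labels carry a coefficient $(2-w)\theta$ against noise of variance $(w^2+(1-w)^2)\sigma^2/n$. The worst signals are those at the detection threshold after this doubling, which leads to $c_0(w)$. An overparametrized design allows more. The learner can spend the error $\theta^2$ in directions that $X$ stretches, and $\Psi_\gamma$ is the value of the best such allocation.

\begin{thm}[Optimal mixing]\label{thm:weight}
For $0<\gamma<\infty$, the function $c_\gamma$ has a unique minimizer $w^\star(\gamma)$ on $[0,1)$. It is the unique solution in $(0,1/3)$ of
\begin{equation}\label{eq:wstar}
\gamma=\frac{(1-w)(1-2w)(1-3w)}{w^2\,(2-4w+3w^2-2w^3)}.
\end{equation}
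Moreover, (i) $w^\star$ is strictly decreasing in $\gamma$, (ii) $w^\star\sim(2\gamma)^{-1/2}$ as $\gamma\to\infty$, and (iii)
\[
\max\{5,(1+\sqrt\gamma)^2\}<\frac1{c_\gamma(w^\star)}\le(1+\sqrt\gamma)^2\Big(1+\frac2{\sqrt\gamma}\Big).
\]
\end{thm}

The proof is in Appendix~\ref{app:prelim}. The theorem shows that the bound $w^\star\ge1/2$ and the gain $\varphi$ belong to the estimators analyzed in \cite{garg}. The mixing scheme itself admits optimal weights near zero and unbounded gains.

\subsection{Heavy overparametrization}

\begin{thm}[A faster rate]\label{thm:large}
Suppose Assumption~\ref{ass} holds with $\gamma=\infty$. For each $w\in(0,1)$, almost surely over the covariates,
\[
R^\star(w)\sim\frac{w^2+(1-w)^2}{(1-w)^2}\cdot\frac{\sigma^2k}{p}\Big(2\log\frac pk+\log\frac pn\Big).
\]
This is of order $\sigma^2k\log(p/k)/p$. That order is attained by a learner using polynomially many arithmetic operations per iteration.
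\end{thm}

The proof is in Appendices~\ref{app:lower} and~\ref{app:upper}. Up to constants, $n$ mixed labels are thus worth $p$ real samples. For example, if $p=n^2$ and $k=\lfloor\sqrt n\rfloor$, the order of the risk falls from $n^{-1/2}\log n$ to $n^{-3/2}\log n$.

\textbf{Effect of the weight:} The factor depending on $w$ is increasing and tends to $1$ as $w\downarrow0$. It equals $2$ at $w=1/2$ and $1+\varphi^2\approx3.618$ at $w=1/\varphi$.

\textbf{Role of overparametrization:} Adding $X^\dagger v$ to an estimate shifts its training predictions by $v$ and costs about $\|v\|^2/p$ in risk. The shift can carry on the order of $\|v\|^2/\sigma^2$ bits to the next generation. Describing a sparse signal takes on the order of $k\log(p/k)$ bits. Earlier generations can therefore pass on an accurate description at cost $\sigma^2k\log(p/k)/p$.

\section{Beyond fixed covariates and fixed weights}\label{sec:beyond}

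\textbf{Time-varying covariates} Following \cite[Section 5]{garg}, suppose iteration $t$ uses an independent copy $X_t$ of $X$ for both label vectors and for the fit. Let $R^\star_v(w)$ be the minimax long-run risk, with the expectation also taken over the covariates.

\begin{thm}[One-third mixing]\label{thm:fresh}
Suppose Assumption~\ref{ass} holds with $\gamma<\infty$. For each $w\in(0,1)$,
\[
R^\star_v(w)\sim\frac{w^2+(1-w)^2}{(2-w)^2}\,R_{\rm real}.
\]
The factor is uniquely minimized at $w^\star=1/3$, where it equals $1/5$.
\end{thm}

This factor is $c_0(w)$. It differs from \eqref{eq:golden} only in having $(2-w)^2$ in place of $w(2-w)$. Since $c_\gamma<c_0$, reusing the covariates is strictly better than redrawing them.

\textbf{Unmixed labels} Now let $\cA_t$ see $y_t$ and $\tilde y_t$ separately. This includes the dynamic mixing of \cite{garg}, weights chosen from the current data, and all nonlinear combinations.

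\begin{thm}[A ceiling on the gain]\label{thm:sep}
Under Assumption~\ref{ass}, the minimax long-run risk with unmixed labels is at least $1-o(1)$ times the following quantity:

(i) $R_{\rm real}/5$, for time-varying covariates and $\gamma<\infty$;

(ii) $R_{\rm real}/(1+\Psi_\gamma(0))$, almost surely, for fixed covariates and $\gamma<\infty$;

(iii) $(\sigma^2k/p)\big(2\log(p/k)+\log(p/n)\big)$, almost surely, for fixed covariates and $\gamma=\infty$.
\end{thm}

Mixing attains (i) at $w=1/3$ and approaches (iii) as $w\downarrow0$. In case (ii), its best gain exceeds $1/c_\gamma(0)=\Psi_\gamma(0)$ and is therefore within $1$ of the ceiling. The table evaluates the formulas.

\begin{center}
\begin{tabular}{lcccc}
\hline
 & time-varying & $\gamma=2$ & $\gamma=10$ & $\gamma=100$\\
\hline
optimal weight $w^\star$ & $1/3$ & $0.230$ & $0.150$ & $0.062$\\
gain at $w^\star$ & $5$ & $9.6$ & $22.2$ & $131.4$\\
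ceiling with unmixed labels & $5$ & $9.8$ & $22.6$ & $131.8$\\
\hline
\end{tabular}
\end{center}

\section{Discussion}\label{sec:disc}

For sparse regression, the best use of synthetic labels is as a memory, and overparametrization makes that memory cheap. Our learners are designed to locate the limit of the scheme and are not proposed for practice. They rely on the known noise model, and our proofs use a burn-in of $p^6$ iterations. They also make rare, very large excursions, which are fully counted in the risk. The learners attaining the sharp constants use exhaustive search. It remains open how much of the gain a conventional sparse estimator can recover. Correlated features and a fixed sparsity fraction $k/p$ are also open.

\begin{thebibliography}{99}\small
\bibitem{alemohammad} S. Alemohammad et al. Self-consuming generative models go MAD. \emph{ICLR}, 2024.
\bibitem{amin} K. Amin, A. Bie, W. Kong, U. Syed and S. Vassilvitskii. Learning from synthetic data: limitations of ERM. arXiv:2601.15468, 2026.
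\bibitem{bai} Z. Bai and J. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, 2010.
\bibitem{bartlett} P. Bartlett, P. Long, G. Lugosi and A. Tsigler. Benign overfitting in linear regression. \emph{PNAS}, 117, 2020.
\bibitem{candes} E. Cand\`es. The restricted isometry property and its implications for compressed sensing. \emph{C. R. Math.}, 346, 2008.
\bibitem{chen} B. Chen and G. Wornell. Quantization index modulation: a class of provably good methods for digital watermarking and information embedding. \emph{IEEE Trans. Inf. Theory}, 47, 2001.
\bibitem{dang} H. Dang, P. Patil and A. Rinaldo. Optimal unconstrained self-distillation in ridge regression: strict improvements, precise asymptotics, and one-shot tuning. arXiv:2602.17565, 2026.
\bibitem{ds} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
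\bibitem{garg} A. Garg, S. Bhattacharya and P. Sur. Preventing model collapse under overparametrization: optimal mixing ratios for interpolation learning and ridge regression. arXiv:2509.22341, 2025.
\bibitem{grover} P. Grover, A. Wagner and A. Sahai. Information embedding and the triple role of control. arXiv:1306.5018, 2013.
\bibitem{guo} Y. Guo, S. Ghosh, H. Weng and A. Maleki. A note on the minimax risk of sparse linear regression. arXiv:2405.05344, 2024.
\bibitem{he} H. He, S. Xu and G. Cheng. Recursive learning without collapse: a weighting-based stabilization framework. arXiv:2502.18049, 2025.
\bibitem{justesen} J. Justesen. A class of constructive asymptotically good algebraic codes. \emph{IEEE Trans. Inf. Theory}, 18, 1972.
\bibitem{kim} Y.-H. Kim, A. Sutivong and T. Cover. State amplification. arXiv:cs/0703005, 2007.
\bibitem{lecoiu} R. Lecoiu, D. Mukherjee and P. Sur. Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778, 2026.
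\bibitem{muthukumar} V. Muthukumar, K. Vodrahalli, V. Subramanian and A. Sahai. Harmless interpolation of noisy data in regression. \emph{IEEE J. Sel. Areas Inf. Theory}, 1, 2020.
\bibitem{shumailov} I. Shumailov et al. AI models collapse when trained on recursively generated data. \emph{Nature}, 631, 2024.
\bibitem{song} C. Song, T. Ristenpart and V. Shmatikov. Machine learning models that remember too much. \emph{ACM CCS}, 2017.
\bibitem{su} W. Su and E. Cand\`es. SLOPE is adaptive to unknown sparsity and asymptotically minimax. \emph{Ann. Statist.}, 44, 2016.
\bibitem{wits} H. Witsenhausen. A counterexample in stochastic optimum control. \emph{SIAM J. Control}, 6, 1968.
\bibitem{zhang} J. Zhang and X. Chen. Screening collapse under recursive synthetic data. arXiv:2610.15617, 2026.
\end{thebibliography}

\newpage
\appendix
\noindent\textbf{Supplementary Material}

\section{Preliminaries and proof of Theorem~\ref{thm:weight}}\label{app:prelim}

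\subsection{Notation}
Put $q=1-w$, $s^2=w^2+q^2$ and $L=\log(p/k)$. Let $A=X/\sqrt n$ and $W=A^\top A$. From now on we multiply $\beta$ and $\hb_t$ by $\sqrt n/\sigma$, and the labels by $1/\sigma$. Risks are then multiplied by $n/\sigma^2$, signals satisfy $\|\beta\|\le\varrho:=\sqrt{nb_\star}/\sigma$, and
\begin{equation}\label{eq:z}
z_t=A(w\beta+q\hb_{t-1})+sg_t,\qquad g_t\sim N(0,I_n).
\end{equation}
With time-varying covariates, $A$ denotes the current design, which is independent of the past.

Every $o(\cdot)$ and $O(\cdot)$ is uniform in $\beta$ and $t$. For vectors, these symbols refer to the Euclidean norm. A probability is \emph{negligible} if it is $o(p^{-C})$ for every $C$. Since $\log p=L+\log k$, Assumption~\ref{ass} gives $\log p\ll kL\ll n$. Hence $e^{-ckL}$ and $e^{-cn}$ are negligible for every $c>0$.

We use two counting bounds. First, for $1\le j\le2k$, the number of subsets of $[p]$ of size at most $j$ is at most $(ep/j)^j\le e^{jL+k}$. Second, by comparing volumes, a ball of radius $r$ contains at most $\big(C+Cr/(h\sqrt d)\big)^d$ points of $h\Z^d$.

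\subsection{The design}
For $\gamma<\infty$, let $\langle\psi\rangle$ denote the integral of $\psi$ against the Marchenko--Pastur law, the limiting spectral distribution of $W$ \cite{bai}. This law has mean $1$ and is supported in $[0,(1+\sqrt\gamma)^2]$.

\begin{lemma}[Design estimates]\label{lem:design}
The following hold outside an event of negligible probability.

(a) The $n$ singular values of $A$ are within $2$ of $\sqrt{p/n}$. The matrix $A_0$ formed by the first $n_0=\lfloor n/4\rfloor$ columns of $A$ has least singular value at least $1/4$. Also $\|Av\|=(1+o(1))\|v\|$ for all $4k$-sparse $v$.

(b) Let $\gamma<\infty$, let $\psi$ be smooth near $[0,(1+\sqrt\gamma)^2]$, and fix a deterministic family of $e^{O(kL)}$ vectors in $\R^p$. Then $\|W\|\le(1+\sqrt\gamma)^2+o(1)$, and
\begin{equation}\label{eq:rip}
|u^\top\psi(W)v-\langle\psi\rangle\,u^\top v|\le o(1)\|u\|\|v\|
\end{equation}
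whenever $u,v$ lie in a common subspace spanned by at most $4k$ coordinate vectors and two members of the family.
\end{lemma}

\begin{proof}
The singular values of an $i\times j$ standard Gaussian matrix with $i\ge j$ are within $\sqrt j+x$ of $\sqrt i$, with probability at least $1-2e^{-x^2/2}$ \cite[Theorem II.13]{ds}. This gives (a), using a union bound over $e^{O(kL)}$ supports for the last claim.

For (b), fix a small $\delta>0$. With probability at least $1-e^{-cn}$ we have $\|W\|\le(1+\sqrt\gamma)^2+\delta$. We may therefore take $\psi$ smooth and compactly supported. By the Hoffman--Wielandt inequality, $p^{-1}\Tr\psi(W)$ is an $O(p^{-1/2})$-Lipschitz function of $A$ in Frobenius norm. Gaussian concentration and the Marchenko--Pastur theorem put it within $\delta$ of $\langle\psi\rangle$ with probability at least $1-e^{-cn}$.

The law of $W$ is orthogonally invariant. For a fixed unit vector $v$, concentration on the sphere therefore puts $v^\top\psi(W)v$ within $\delta$ of $p^{-1}\Tr\psi(W)$ with probability at least $1-e^{-cn}$. The unit spheres of our subspaces have $1/4$-nets with $e^{O(kL)}=e^{o(n)}$ points in total. So \eqref{eq:rip} holds with $4\delta$ in place of $o(1)$, with failure probability at most $e^{-kL}$ for large $n$. Let $\delta\to0$ sufficiently slowly.
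\end{proof}

Negligible probabilities are summable in $n$. For fixed covariates, the Borel--Cantelli lemma lets us condition on $A$ and assume these estimates throughout.

\subsection{The optimal filter}
For fixed covariates with $\gamma<\infty$, put $\Psi=\Psi_\gamma(w)$. Let $\ell$ attain the minimum in \eqref{eq:Psi}, and set
\[
\zeta=(1+\ell)(1+\gamma/\ell),\qquad f(x)=\frac{x}{q(\zeta-x)},\qquad\eta=q^2\zeta.
\]
For time-varying covariates, put $\Psi=(1+q)^2$, $f\equiv1$ and $\eta=q(1+q)$. In both cases let $\Phi=\Psi-\eta$.

\begin{lemma}[Filter identities]\label{lem:filter}
For $0\le w<1$, in both cases,
\begin{equation}\label{eq:ident}
\langle f^2\rangle=1,\qquad\langle x(1+qf)\rangle=\Phi>0,\qquad\langle x(1+qf)^2\rangle=\Psi.
\end{equation}
For fixed covariates, $\zeta>(1+\sqrt\gamma)^2$, and every $k$-sparse $v$ and every $e\in\R^p$ satisfy
\begin{equation}\label{eq:energy}
\|A(v+qe)\|^2\le(\Phi+o(1))\|v\|^2+\eta\|e\|^2.
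\end{equation}
\end{lemma}

\begin{proof}
The time-varying case follows from $\langle x\rangle=1$. In the fixed case, the product in \eqref{eq:Psi} has negative derivative for $\ell\le\sqrt\gamma$ and diverges as $\ell\to\infty$. Its minimizer thus lies in $(\sqrt\gamma,\infty)$, which $\ell\mapsto\zeta$ maps increasingly onto $((1+\sqrt\gamma)^2,\infty)$.

For $\zeta$ in this range, the Marchenko--Pastur equation says that $m=\langle x/(\zeta-x)\rangle$ is the root of $(1+m)(1+\gamma m)=\zeta m$ that vanishes as $\zeta\to\infty$. Hence $m=1/\ell$, and
\[
\Psi=\min_{\zeta>(1+\sqrt\gamma)^2}\Big\{q^2\zeta+\Big\langle\frac{x\zeta}{\zeta-x}\Big\rangle\Big\}.
\]
The first-order condition is $\langle x^2/(\zeta-x)^2\rangle=q^2$, that is, $\langle f^2\rangle=1$. Since $1+qf=\zeta/(\zeta-x)$, the display gives the second identity in \eqref{eq:ident}. The third follows from $x(1+qf)^2=x(1+qf)+q^2\zeta f^2$.

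For scalars and $0\le x<\zeta$, Cauchy--Schwarz gives $x(v+qe)^2\le\frac{x\zeta}{\zeta-x}v^2+q^2\zeta e^2$. Apply this in an eigenbasis of $W$ and use \eqref{eq:rip} to obtain \eqref{eq:energy}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weight}}
Write $1/c_\gamma(w)=\min_\ell G(w,\ell)$, where $G=(1+\ell)(1+\gamma/\ell)(q^2+1/\ell)/s^2$. We construct a saddle point.

The derivative $\partial_wG$ has the sign of $1-2w-\ell wq$. So $G(\cdot,\ell)$ has a unique maximizer on $[0,1]$, which lies in $(0,1/2)$ and satisfies $\ell=(1-2w)/(wq)$. Next, $\log G$ is strictly convex in $\log\ell$. Its stationary point is characterized by
\[
\frac{\gamma}{\ell+\gamma}=\frac{\ell}{1+\ell}-\frac1{1+q^2\ell}.
\]
After substituting $\ell=(1-2w)/(wq)$, the right side becomes
\[
h(w)=\frac{\ell}{1+\ell}-\frac w{s^2}=\frac{(1-w)^2(1-3w)}{(1-w-w^2)(1-2w+2w^2)}.
\]
The equation is then $\gamma=\ell h/(1-h)$, which is \eqref{eq:wstar}. On $(0,1/3)$, $\ell$ decreases and $w/s^2$ increases. Thus $h$ decreases from $1$ to $0$, and $\ell h/(1-h)$ decreases from $\infty$ to $0$. So \eqref{eq:wstar} has a unique solution $w^\star$ there, with a corresponding $\ell^\star$. For $w\ne w^\star$,
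\[
1/c_\gamma(w)\le G(w,\ell^\star)<G(w^\star,\ell^\star)=1/c_\gamma(w^\star).
\]
This proves uniqueness and (i). Claim (ii) is read off from \eqref{eq:wstar}. For (iii), note that $1/c_\gamma(1/3)>1/c_0(1/3)=5$ and $1/c_\gamma(0)>(1+\sqrt\gamma)^2$. The upper bound follows by taking $\ell=\sqrt\gamma$ and using $s^2\ge\max\{q^2,1/2\}$. \qed

The last sentence of Theorem~\ref{thm:fresh} follows from $5s^2-(2-w)^2=(3w-1)^2$.

\section{Proofs of the lower bounds}\label{app:lower}

Choose $k$ disjoint blocks of $N=\lfloor p/k\rfloor$ coordinates. Our priors place one spike in each block, a standard device in sparse minimax theory \cite{su}. Let $D_t=\E\|\hb_t-\beta\|^2$ be the Bayes risk of a given learner. The priors have finite support and satisfy $\|\beta\|^2=O(kL)=o(n)$, so they are admissible for large $n$. It suffices to bound $\limsup_tD_t$ from below.

\subsection{Lower bounds in Theorems~\ref{thm:prop} and~\ref{thm:fresh}}\label{sub:low1}
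Set $\theta^2=2s^2L/\Psi$. Let $J_i$ be uniform on block $i$, independently over $i$. For $K\subseteq[k]$, let $\beta_K$ equal $\theta$ at the coordinates $J_i$ with $i\in K$, and zero elsewhere. The signal is $\beta=\beta_{[k]}$. We show that $\limsup_tD_t\ge k\theta^2-o(kL)$. We may assume $D_t\le2k\theta^2$ for all large $t$, and we consider only such $t$.

Put $M=\lceil L\rceil$. Given $u\in\R^p$, list the $M$ coordinates of largest absolute value in each block, breaking ties by index. Let $K(u)$ be the set of $i$ for which $J_i$ is listed. Define
\[
K_t=K(\hb_t),\qquad\kappa_t=\E|K_t|,\qquad e_t=\hb_t-\beta_{K_t}.
\]
Both $\E\|\hb_t\|^2$ and $\E\|e_t\|^2$ are $O(kL)$. The square of an unlisted coordinate is at most $1/M$ times the squared norm of its block. Hence
\[
|\langle e_t,\beta_{K_t^c}\rangle|=|\langle\hb_t,\beta_{K_t^c}\rangle|\le\theta\sqrt{k/M}\,\|\hb_t\|.
\]
Since $\hb_t-\beta=e_t-\beta_{K_t^c}$, it follows that
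\begin{equation}\label{eq:cost}
D_t\ge\E\|e_t\|^2+\theta^2(k-\kappa_t)-o(kL).
\end{equation}

Let $A$ and $g$ be the design and noise of iteration $t+1$. For $K'\subseteq[k]$, define
\[
v_{K'}=w\beta_{K'}+q\beta_{K'\cap K_t},\qquad d_{K'}=A(v_{K'}+qe_t),\qquad d=d_{K_{t+1}}.
\]
The next lemma says that the spikes located at time $t+1$ must be paid for by their own energy and by $e_t$. The energy of the other spikes does not help.

\begin{lemma}[Cost of locating spikes]\label{lem:info}
We have $2s^2\kappa_{t+1}\log(N/M)\le\E\|d\|^2+O(k\sqrt L)$.
\end{lemma}

\begin{proof}
Fix $K,K'\subseteq[k]$ and put $\mu=A(w\beta_{[k]\setminus K'}+q\beta_{K\setminus K'})$. On $\{K_t=K\}$, equation \eqref{eq:z} reads $z_{t+1}=\mu+d_{K'}+sg$. The noise $g$ is independent of $(\beta,\hb_t,A)$ and of the learner's randomization. Conditioning on these and shifting the Gaussian integral gives
\[
\E\Big[\mathbf 1\{K_t=K,\,K_{t+1}=K'\}\,e^{-\langle d_{K'},g\rangle/s-\|d_{K'}\|^2/(2s^2)}\Big]
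\le\mathbb P\Big(K'\subseteq K\big(\cA_{t+1}(A,\mu+sg)\big)\Big).
\]
The vector $\cA_{t+1}(A,\mu+sg)$ is independent of $(J_i)_{i\in K'}$. The right side therefore equals $(M/N)^{|K'|}$. Multiply by $(N/M)^{|K'|}$, sum over the $4^k$ pairs $(K,K')$, and apply Jensen's inequality:
\[
\kappa_{t+1}\log\frac NM\le\frac{\E\|d\|^2}{2s^2}+\frac{\E\langle d,g\rangle}{s}+k\log4.
\]
Finally, $\E\langle Ae_t,g\rangle=0$, and $|\langle Av_{K'},g\rangle|\le\theta\sum_{i}|(A^\top g)_{J_i}|$ for every $K'$. Thus $\E\langle d,g\rangle=O(k\theta)$.
\end{proof}

We next claim that
\begin{equation}\label{eq:dbound}
\E\|d\|^2\le\Phi\theta^2\kappa_{t+1}+\eta\,\E\|e_t\|^2+o(kL).
\end{equation}
We have $\|v_{K'}\|^2\le\theta^2|K'|$, so for fixed covariates this follows from \eqref{eq:energy}.

For time-varying covariates, all the vectors $v_{K'}+qe_t$ lie in one subspace $V$ of dimension at most $k+1$, and $A$ is independent of $(\beta,\hb_t)$. Put $\delta=(\|A|_V\|^2-1)_+$. The singular value bound of \cite{ds} gives $\E[\delta\mid\beta,\hb_t]=o(1)$. Moreover,
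\[
\|d\|^2\le\|v_{K_{t+1}}+qe_t\|^2+2\delta\,(k\theta^2+\|e_t\|^2).
\]
Now \eqref{eq:dbound} follows from $\|v+qe\|^2\le(1+q)\|v\|^2+q(1+q)\|e\|^2$.

We have $\log(N/M)=(1-o(1))L$ and $2s^2L=(\Phi+\eta)\theta^2$. Lemma~\ref{lem:info} and \eqref{eq:dbound} therefore give $\E\|e_t\|^2\ge\theta^2\kappa_{t+1}-o(kL)$. Substituting into \eqref{eq:cost},
\begin{equation}\label{eq:tele}
D_t\ge\theta^2(k-\kappa_t+\kappa_{t+1})-o(kL).
\end{equation}
Average over $t$. The $\kappa_t$ lie in $[0,k]$ and telescope, so $\limsup_tD_t\ge k\theta^2-o(kL)$. Multiplying by $\sigma^2/n$ gives both lower bounds. \qed

\begin{remark}\label{rem:real}
Consider one real batch, so that $w=1$, with any $\gamma\le\infty$. Take $\theta^2=2(1-\epsilon)L$. Lemma~\ref{lem:info} and \eqref{eq:cost} still hold, and $\E\|d\|^2\le(1+o(1))\theta^2\kappa_{t+1}$. Hence $\kappa_{t+1}=o(k)$, and the Bayes risk is at least $k\theta^2-o(kL)$. This recovers the lower bound $(1-o(1))R_{\rm real}$ on $\Theta_k$, conditionally on $X$.
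\end{remark}

\subsection{Lower bound in Theorem~\ref{thm:large}}\label{sub:low2}
Put $\gamma_n=p/n$ and $H=L+\frac12\log\gamma_n$. Since $k\le n$, we have $L\le H\le\frac32L$. In rescaled units, the claimed risk is
\[
D^\star=\frac{2s^2kH}{q^2\gamma_n}.
\]
Let $\alpha=\log\gamma_n$, $\Delta^2=\alpha L/\gamma_n$ and $m=\lfloor\sqrt{\gamma_n}/\alpha\rfloor$. Independently in each block, choose a uniform position and a uniform value from $\{\Delta,2\Delta,\dots,m\Delta\}$. Then $\|\beta\|^2\le kL/\alpha=o(kL)$. Each block has $Nm$ possible values, which are $\Delta$-separated, and $\log(Nm)=(1-o(1))H$.

We may assume $D_t\le D^\star$ for all large $t$. Round each block of $\hb_{t+1}$ to the nearest possible value. The expected number of wrong blocks is at most $4D^\star/\Delta^2=o(k)$. Fano's inequality, applied to each block, gives $I(\beta;z_{t+1})\ge(1-o(1))kH$.

Adding $N(0,s^2I)$ noise to a random vector $x$ leaves at most $\E\|x\|^2/(2s^2)$ nats of information about $x$. Here $x=A\beta+qA(\hb_t-\beta)$. By data processing and Lemma~\ref{lem:design}(a),
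\[
(1-o(1))\sqrt{2s^2kH}\le o(\sqrt{kL})+q(\sqrt{\gamma_n}+2)\sqrt{D_t}.
\]
Thus $D_t\ge(1-o(1))D^\star$. \qed

\subsection{Proof of Theorem~\ref{thm:sep}}
The learner now sees $(A\beta,A\hb_t)$ plus standard Gaussian noise in $\R^{2n}$. For (i) and (ii), take $\Psi,\Phi,\eta$ at $w=0$ and put $\theta^2=2L/(1+\Psi)$. The proof of Lemma~\ref{lem:info} applies with $s=1$ and
\[
\mu=\big(A\beta_{[k]\setminus K'},\,A\beta_{K\setminus K'}\big),\qquad
d_{K'}=\big(A\beta_{K'},\,A(\beta_{K'\cap K_t}+e_t)\big).
\]
The first component of $d$ has expected squared norm at most $\theta^2\kappa_{t+1}+o(kL)$. So \eqref{eq:dbound} holds with $1+\Phi$ in place of $\Phi$. Since $2L=(1+\Phi+\eta)\theta^2$, we obtain \eqref{eq:tele} again. For (iii), repeat Section~\ref{sub:low2} with $s=q=1$. The additional component $A\beta$ has squared norm $o(kL)$. \qed

\section{Proofs of the upper bounds}\label{app:upper}

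\subsection{From storing a signal to learning it}
We first show that it suffices to pass an already known approximation of $\beta$ from one generation to the next.

\begin{defn}[Storage code]
A storage code consists of a finite set $\cC$, a quantizer $Q:\R^p\to\cC$, an encoder $U:\cC\to\R^p$ with $\|U(\cdot)\|\le p$, and a decoder $\Dec(A,z)\in\cC$. It has cost $D$ if, uniformly over admissible $\beta$ and all $b=Q(\tilde\beta)$ with $\|\tilde\beta-\beta\|\le1/p$,
\[
\|U(b)-\beta\|^2\le D
\quad\text{and}\quad
\mathbb P\big(\Dec(A,A(w\beta+qU(b))+sg)\ne b\big)\text{ is negligible.}
\]
For fixed covariates, the code may depend on $A$. For time-varying covariates, only the decoder may depend on $A$, and the probability includes $A$.
\end{defn}

\begin{lemma}[Reduction]\label{lem:reduce}
Consider fixed covariates, or time-varying covariates with $\gamma<\infty$. Given a storage code of cost $D$, there is a learner using one randomized map for all $t\ge1$ with the following property. For large $n$ and every admissible $\beta$, its risk converges as $t\to\infty$ and is at most $D+2p^{-2}$ for all $t\ge p^6$.
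\end{lemma}

\begin{proof}
The learner first averages $T=p^6$ batches, writing the running sum into very large outputs. It then switches to the storage code. Rare restarts repair any errors.

\emph{Registers.} Let $d=n$ for fixed covariates and $d=p$ otherwise. In both cases $d=O(n_0)$. A state is a pair $\omega=(i,S)$ with $0\le i<T$ and $S\in(p^{-2}\Z\cap[-ip,ip])^d$. There are at most $p^{11d}$ states. By regrouping digits, assign them distinct vectors
\[
v_\omega\in p^3\{1,\dots,p^{C}\}^{n_0}\times\{0\}^{p-n_0},
\]
where $C$ is a constant integer.

Given $(A,z)$, round $q^{-1}A_0^\dagger z$ to $p^3\Z^{n_0}$ and pad with zeros. Call the result $\hat v$. Suppose Lemma~\ref{lem:design}(a) holds and $\|g\|\le p$. If the previous output was $v_\omega$, then $\|z-qAv_\omega\|\le p^2$. Since $\|A_0^\dagger\|\le4$, we get $\hat v=v_\omega$. If the previous output was some $U(b)$, then $\|z\|\le p^2$ and $\hat v=0$.

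\emph{The learner.} At $t=0$, output $v_{(0,0)}$. At each later time, restart by outputting $v_{(0,0)}$ with probability $\pi$, chosen below. Otherwise proceed as follows.
\begin{itemize}
\item If $\hat v$ is not one of the $v_\omega$, output $U(\Dec(A,z))$.
\item If $\hat v=v_{(i,S)}$, form $\bar y=(z-qA\hat v)/w$. Put $\phi=\bar y$ for fixed covariates and $\phi=A^\top\bar y$ otherwise. Clip the entries of $\phi$ to $[-p,p]$, round them to $p^{-2}\Z$, and add the result to $S$ to get $S'$. If $i+1<T$, output $v_{(i+1,S')}$. If $i+1=T$, output $U(Q(\tilde\beta))$.
\end{itemize}
For time-varying covariates, $\tilde\beta=S'/T$. For fixed covariates, $\tilde\beta$ minimizes $\|u\|_1$ subject to $\|Au-S'/T\|\le2p^{-3/2}$.

\emph{Accuracy of $\tilde\beta$.} When registers are read correctly, $\bar y$ equals $A\beta+(s/w)g$. The vectors $\phi$ computed from this expression are i.i.d.\ over time, with mean $A\beta$ or $\beta$ respectively. Their entries have sub-exponential norm $O(\sqrt n)$. In the time-varying case, this holds because each entry is a sum of $n$ products of Gaussians with variances $1/n$ and $O(1)$.

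Hence clipping has negligible probability. Bernstein's inequality puts each averaged entry within $p^{-2}$ of its mean, except with probability $2e^{-cp^2/n}$. Including the rounding error, $S'/T$ is then within $2p^{-3/2}$ of the mean vector. For fixed covariates we use \cite[Theorem 1.2]{candes}: if the restricted isometry constant of order $2k$ is below $\sqrt2-1$, this $\ell_1$ program recovers a $k$-sparse vector to within a constant times its tolerance. In both cases $\|\tilde\beta-\beta\|=O(p^{-3/2})\le1/p$.

\emph{Risk.} Every possible output has loss at most $\Lambda=p^{C'}$, for a constant $C'$. Let $r_j$ be the expected loss $j$ steps after the latest restart. For $j\ge T$, a union bound over the first failure gives $r_j\le D+\Lambda(j+1)\delta_n$, where $\delta_n$ is negligible.

The time since the latest restart has the law of $\min(G,t)$, where $\mathbb P(G=j)=\pi(1-\pi)^j$. The risk $\E\,r_{\min(G,t)}$ therefore converges. For $t\ge T$, it is at most $D+\Lambda(\pi T+\delta_n/\pi)$. Take $\pi=1/(p^2\Lambda T)$.
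\end{proof}

All the costs below are much larger than $p^{-2}$, so it remains to construct storage codes.

\subsection{Upper bounds in Theorems~\ref{thm:prop} and~\ref{thm:fresh}}\label{sub:up1}
The encoder amplifies the retained coefficients so that the decoder can narrow them down to a short list. A weak tag then identifies the right member of the list. We work on the event of Lemma~\ref{lem:design}. For time-varying covariates, its complement adds a negligible amount to the decoding error.

\textbf{The code.} Fix $0<\epsilon<q/3$ and set
\[
\theta=(1+\epsilon)s\sqrt{2L/\Psi},\qquad\tau=\epsilon\sqrt{kL},\qquad F=f(W),\qquad B=A(I+qF).
\]
For time-varying covariates $F=I$, so the encoder below does not depend on $A$.

Let $\cC$ consist of the $k$-sparse $b\in\Z^p$ with $\|b\|\le2\varrho$ whose nonzero entries have absolute value at least $\theta$. The counting bounds give $\log|\cC|=O(kL)$. The quantizer rounds to integers and deletes entries of absolute value below $\theta$. It returns $0$ if the result is outside $\cC$.

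Choose tags $\chi_b\in\{\pm p^{-1/2}\}^p$, $b\in\cC$, with pairwise inner products $o(1)$. Independent random signs achieve this by Hoeffding's inequality, since $kL=o(p)$. These tags are the family in Lemma~\ref{lem:design}(b). Note that $\|(\chi_b)_J\|=o(1)$ for $|J|\le2k$. With $\xi_b=\operatorname{sign}(b)$, define
\[
U(b)=b+\theta F\xi_b+\tau\chi_b.
\]
Its norm is $O(\sqrt n)\le p$.

\textbf{Cost.} Let $b=Q(\tilde\beta)$ with $\|\tilde\beta-\beta\|\le1/p$, and put $r=\beta-b$. Both $b$ and $r$ are supported in $\supp\beta$. We have $|r_j|\le1$ on $\supp b$ and $|r_j|\le\theta+1$ elsewhere. In particular $|\xi_b^\top r|\le k$. By \eqref{eq:rip} and $\langle f^2\rangle=1$,
\[
\|\theta F\xi_b-r\|^2=\theta^2\|b\|_0+\|r\|^2+o(kL)\le k\theta^2+o(kL).
\]
Consequently,
\begin{equation}\label{eq:upcost}
\|U(b)-\beta\|^2\le(\theta\sqrt k+\tau)^2+o(kL).
\end{equation}

\textbf{The decoder.} For $a\in\cC$, define the residual $\rho_a=z-A(a+q\theta F\xi_a)$. The decoder looks for an $a$ that passes three tests, where $C_0$ is a large constant:
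\begin{align*}
&\text{(T1)}\quad\|(B^\top\rho_a)_J\|\le C_0\sqrt{kL}\quad\text{for all }|J|\le2k,\\
&\text{(T2)}\quad\|(B^\top\rho_a)_{\supp a}\|\le\epsilon^3\sqrt{kL},\\
&\text{(T3)}\quad\langle\rho_a,A\chi_a\rangle\ge q\tau/2.
\end{align*}
It returns $a$ if exactly one passes, and $0$ otherwise.

When $z=A(w\beta+qU(b))+sg$, we have
\begin{equation}\label{eq:resid}
\rho_a=A(b-a+wr)+q\theta AF(\xi_b-\xi_a)+q\tau A\chi_b+sg.
\end{equation}
The matrices $B^\top A$, $qB^\top AF$ and $B^\top B$ are functions of $W$. By \eqref{eq:ident}, their Marchenko--Pastur averages are $\Phi$, $\eta$ and $\Psi$. So \eqref{eq:rip} gives, uniformly over $a\in\cC$ and $|J|\le2k$,
\begin{equation}\label{eq:master}
(B^\top\rho_a)_J=\big[\Phi(b-a+wr)+\eta\theta(\xi_b-\xi_a)+sB^\top g\big]_J+o\big(\|a-b\|+\sqrt{kL}\big).
\end{equation}

\emph{Step 1: the noise.} Every submatrix $B_J$ of at most $2k$ columns has norm at most $\sqrt\Psi+o(1)$. Gaussian concentration gives $\|B_J^\top g\|\le\|B_J\|(\sqrt{|J|}+x)$, except with probability $e^{-x^2/2}$. Put $\lambda=\sqrt{kL\log p}$, so that $\log p\ll\lambda\ll kL$. Take $x^2=2(|J|L+k+\lambda)$ with a union bound over $J$, and separately take $x^2=2\lambda$ for $J=\supp b$. Outside an event of negligible probability,
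\begin{equation}\label{eq:noise}
\|(B^\top g)_J\|\le\sqrt{2\Psi L|J|}+o(\sqrt{kL})\ \text{ for all }|J|\le2k,
\qquad
\|(B^\top g)_{\supp b}\|=o(\sqrt{kL}).
\end{equation}

\emph{Step 2: $b$ passes.} We have $\|r\|=O(\sqrt{kL})$ and $\|r_{\supp b}\|\le\sqrt k$. By \eqref{eq:master} and \eqref{eq:noise}, $b$ passes (T1) and (T2). By \eqref{eq:resid} and \eqref{eq:rip}, $\langle\rho_b,A\chi_b\rangle$ is Gaussian with mean $q\tau+o(\sqrt{kL})$ and variance $s^2+o(1)$. So $b$ fails (T3) with negligible probability.

\emph{Step 3: few candidates pass (T1) and (T2).} Assume \eqref{eq:noise}, and suppose that $a$ passes both tests. Apply (T1) and \eqref{eq:master} with $J=\supp a\cup\supp b$. Since $\Phi>0$, we get $\|a-b\|\le C_1\sqrt{kL}$ for a constant $C_1$.

Now take $J=\supp a\setminus\supp\beta$. The vectors $b$, $\xi_b$ and $r$ vanish on $J$. Each entry of $\Phi a+\eta\theta\xi_a$ on $J$ has absolute value at least $(\Phi+\eta)\theta=(1+\epsilon)s\sqrt{2\Psi L}$. Hence (T2), \eqref{eq:master} and \eqref{eq:noise} imply
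\[
\epsilon s\sqrt{2\Psi L|J|}\le(\epsilon^3+o(1))\sqrt{kL}.
\]
Since $2s^2\Psi>1$, this gives $|J|\le\epsilon^4k$ for large $n$. So $a$ belongs to
\[
\mathcal N=\big\{a\in\cC:\ \|a-b\|\le C_1\sqrt{kL},\ \ |\supp a\setminus\supp\beta|\le\epsilon^4k\big\}.
\]
This set does not depend on $g$. To count it, choose the coordinates outside $\supp\beta$, and then an integer point in a ball of dimension at most $2k$. We obtain $\log|\mathcal N|\le\epsilon^4kL+O(k\log L)$.

\emph{Step 4: the tag removes the rest.} Let $a\in\mathcal N\setminus\{b\}$. In \eqref{eq:resid}, the vectors $b-a+wr$ and $\theta(\xi_b-\xi_a)$ are $2k$-sparse with norm $O(\sqrt{kL})$. Also $\langle\chi_a,\chi_b\rangle=o(1)$. By \eqref{eq:rip}, $\langle\rho_a,A\chi_a\rangle$ is Gaussian with mean $o(\sqrt{kL})$ and variance $s^2+o(1)\le1$. The probability that some such $a$ passes (T3) is at most
\[
\exp\big\{\big(\epsilon^4-q^2\epsilon^2/8+o(1)\big)kL\big\}.
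\]
This is negligible because $\epsilon<q/3$.

We have constructed a storage code with cost \eqref{eq:upcost}. Apply Lemma~\ref{lem:reduce} and let $\epsilon\downarrow0$ along a sequence. The rescaled minimax risk is at most $(1+o(1))\,2s^2kL/\Psi$, as required. \qed

\subsection{Upper bounds in Theorem~\ref{thm:large}}
Use $\gamma_n$, $H$ and $D^\star$ from Section~\ref{sub:low2}. Let $\cC$ consist of the $k$-sparse vectors in $\gamma_n^{-1/2}\Z^p$ of norm at most $2\varrho$. Again $\log|\cC|=O(kL)$. Let $Q$ round to this grid, returning $0$ if the result is outside $\cC$. If $b=Q(\tilde\beta)$ with $\|\tilde\beta-\beta\|\le1/p$, then $r=\beta-b$ is $k$-sparse and $\|r\|\le\sqrt{k/\gamma_n}$.

Both codes below have the form $U(b)=b+q^{-1}A^\dagger v_b$, with $v_b\in\R^n$ and $\|v_b\|=O(\sqrt{kL})$. By Lemma~\ref{lem:design}(a),
\begin{equation}\label{eq:large}
z=Ab+v_b+wAr+sg,\qquad\|Ar\|\le\sqrt k,\qquad
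\|U(b)-\beta\|\le\sqrt{\frac k{\gamma_n}}+\frac{\|v_b\|}{q(\sqrt{\gamma_n}-2)}.
\end{equation}

\textbf{The sharp constant.} Choose unit vectors $\chi_b\in\R^n$ such that, for all $a\ne b$,
\[
|\langle\chi_a,\chi_b\rangle|=o(1),\qquad|\langle\chi_a,A(b-a)\rangle|\le o(1)\|A(b-a)\|.
\]
Independent uniform vectors achieve this with positive probability, since $\log|\cC|=o(n)$. Fix $\epsilon\in(0,1)$ and put $v_b=(1+2\epsilon)s\sqrt{2kH}\,\chi_b$. The decoder returns the unique $a\in\cC$, if there is one, with
\[
\max_{|J|\le2k}\|A_J^\top(z-Aa)\|\le C_0\sqrt{kL}
\qquad\text{and}\qquad
\langle z-Aa,\chi_a\rangle\ge(1+\epsilon)s\sqrt{2kH}.
\]
Otherwise it returns $0$.

As in Step 1 above, $\max_{|J|\le2k}\|A_J^\top g\|=O(\sqrt{kL})$ outside an event of negligible probability. Then $b$ passes the first test if $C_0$ is large. It fails the second with probability at most $\exp\{-(\epsilon^2-o(1))kH\}$.

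If $a$ and $b$ both pass the first test, take $J=\supp a\cup\supp b$. Lemma~\ref{lem:design}(a) gives $\|a-b\|\le3C_0\sqrt{kL}$. The number of $a\in\cC$ within this distance of $b$ is at most
\[
e^{kL+k}\big(C\sqrt{L\gamma_n}\big)^k=e^{(1+o(1))kH}.
\]
For each such $a\ne b$, the statistic $\langle z-Aa,\chi_a\rangle$ is Gaussian with mean $o(\sqrt{kL})$ and variance $s^2$. It passes the second test with probability at most $\exp\{-((1+\epsilon)^2-o(1))kH\}$. The total error probability is therefore negligible. By \eqref{eq:large}, the cost is $((1+2\epsilon)^2+o(1))D^\star$. Apply Lemma~\ref{lem:reduce} and let $\epsilon\downarrow0$.

\textbf{Polynomial time.} We use quantization index modulation \cite{chen}. Write the gaps between the support positions of $b$, and its nonzero grid values, as self-delimiting binary integers. By concavity of the logarithm, this takes $O(kL)$ bits. There are binary codes of constant rate that are encodable in polynomial time and decodable in polynomial time from a fixed fraction $c_0>0$ of errors \cite{justesen}. After padding, such a code maps $b$ to a word $x\in\{0,1\}^{n_1}$ with $kL\le n_1=O(kL)$. In particular $n_1\le n$ for large $n$.

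Set $\Delta=7/\sqrt{c_0}$. For $i\le n_1$, choose $(v_b)_i\in[-\Delta,\Delta]$ so that $(Ab+v_b)_i\in\Delta(2\Z+x_i)$. Set the other entries of $v_b$ to zero. The decoder reads the parity of the integer nearest to $z_i/\Delta$ for each $i\le n_1$, and then corrects errors.

Except with probability $e^{-n_1/2}$, the first $n_1$ entries of $wAr+sg$ have norm at most $3\sqrt{n_1}$. Then at most $36n_1/\Delta^2<c_0n_1$ parities are wrong, and $b$ is recovered. By \eqref{eq:large}, the cost is $O(kL/\gamma_n)$, which is $O(\sigma^2kL/p)$ in the original units. The remaining steps of Lemma~\ref{lem:reduce} are linear algebra, digit manipulation and one convex program, which need only be solved to inverse-polynomial accuracy. This completes the proof of Theorem~\ref{thm:large}. \qed

\end{document}
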